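# A sharp small-gain theorem for the peak flux in positive networks with infinitely many delayed couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a positive transport network, the spectral small-gain condition $r(\Lambda)<1$ on the static loop gain controls the total mass. We ask whether it also controls the instantaneous flux through a junction of infinitely many edges. The couplings considered are positive operator-valued measures of finite variation on an $L^1$-space, with delays in a compact subinterval of $(0,\infty)$. Fix a measure $\mu$ bounding their variation. We prove that the condition implies exponential input-to-state stability in the peak norm for all such couplings if and only if every probability measure $\nu\le\mu$ generates a random walk that forgets its first step in total variation. We compute the worst-case growth factor of the peak flux for every $\mu$, and give an $L^p$ bound that suitable networks attain. For kinetic networks with bounded scattering, scalar delays and data bounded in velocity, the condition does bound the flux. In a single-velocity network, the flux can grow exponentially while the mass decays, however small the static gain.

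## 1. Introduction

Small-gain theorems reduce the input-to-state stability (ISS) of an interconnection to a property of a static gain operator. For infinite networks with linear gains, that property is typically that the spectral radius is less than one [12]. Nonlinear gains are treated in [14].

El Gantouh, Zheng, Zhu and Li [8] formulated a criterion of this kind for positive boundary control systems; see also [7]. Their main example is a kinetic flow on infinitely many circles meeting at one junction, with transmission delays of bounded variation. Stability there is measured by the total mass.

All of this mass passes through the same point, and a bound on the mass says nothing about how much arrives at once. This suggests a question that, to our knowledge, has not been considered: *does the small-gain condition also bound the flux through the junction?*

For finitely many edges the answer is yes, and positive delay equations are known to be insensitive to their delays [3]. For matrix difference equations with point delays and an integrable kernel, Braun, Auriol and Brivadis [2] showed that one spectral criterion decides stability in every $L^p$, including $L^\infty$. General matrix-valued measures are studied in [4].

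In infinite dimensions, Weis's theorem [18] covers positive semigroups on $L^p$-spaces. It fails on general Banach lattices [11], and it does not apply to the mixed norm $L^\infty(\ell^1)$ that measures the peak flux. The closest tool is the Wiener lemma of Bochner and Phillips [1] (see also [13]), which treats operator kernels made of atoms and a Bochner integrable density. With infinitely many edges, however, a density need not be Bochner measurable. A delay of bounded variation may also have a singular continuous part. For signed scalar kernels such parts cause the Wiener–Pitt phenomenon [19]. For positive matrix kernels they do not affect stability.

We show that with infinitely many edges they can, and we determine exactly when. Suppose that the total travel time of a particle reveals its individual delays. A disturbance can then select the edges whose particles arrive simultaneously, and this effect compounds with each passage. The harder half of our result is that no other mechanism exists. Its proof combines a domination inequality in $L^1$-spaces with Šreĭder's generalized characters [17] and Foguel's zero-two law [9]. The resulting condition is related to exact coupling of random walks, characterized by Murphy [15].

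For positive couplings of finite variation on $L^1$-spaces, with delays bounded above and away from zero, the contributions are as follows.

1. For every bound $\mu$ on the variation, we find the worst-case growth factor of the peak flux. We also give a necessary and sufficient condition on $\mu$ for the small-gain theorem to hold in the peak norm.
2. We bound the growth factor in $L^p$ and construct networks attaining the bound for all $p$ at once. Every $p\in(1,\infty)$ occurs as the critical exponent for ISS.
3. We apply these results to networks of circles, with and without scattering.

Section 2 collects preliminaries. The main results are stated in Section 3 and proved in Section 4. Section 5 contains the applications, and Appendix A the technical lemmas.

**Notation.** Measures are finite Borel measures on $\mathbb R$ unless stated otherwise. Their powers are convolution powers, with $\omega^0=\delta_0$. We write $\|\omega\|$ for the total variation, $\mathbf 1_E\omega$ for the restriction to $E$, and $\omega_d$, $\omega_{sc}$ for the atomic and singular continuous parts. The boundary space $Y\ne\{0\}$ is a separable complex $L^1$-space, such as $\ell^1$. Its norm is additive on the positive cone $Y_+$. The spectral radius of an operator is denoted by $r(\cdot)$.

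## 2. Preliminaries

### 2.1. A review of measure algebras

Let $\mathcal M$ be the space of $\mathcal L(Y)$-valued measures $H$ of finite variation $|H|$, with norm $\|H\|=|H|(\mathbb R)$; see [5]. The convolution $H_1*H_2$ is the image under addition of the product measure $B_1\times B_2\mapsto H_1(B_1)H_2(B_2)$. It satisfies $|H_1*H_2|\le|H_1|*|H_2|$. Thus $\mathcal M$ is a unital Banach algebra whose centre contains the scalar measure algebra $M(\mathbb R)$. Its spectral radius is
$$\rho(H):=\lim_{n\to\infty}\|H^n\|^{1/n}.$$

We call $H$ *positive* if every $H(B)$ is positive. In that case $H_y(B):=\|H(B)y\|$ is a measure for each $y\in Y_+$, and $|H|$ is the least measure dominating all $H_y$ with $\|y\|=1$. For example, let $H=W\operatorname{diag}(\eta_j)$ on $\ell^1$, with $W$ column-stochastic and $\eta_j\ge0$. Then $|H|$ is the least measure dominating all $\eta_j$.

We use Šreĭder's description of the characters of $M(\mathbb R)$; see [17] and [10, Ch. 5]. For a character $\phi$ and a measure $\omega\ge0$, there is $\phi_\omega\in L^\infty(\omega)$ with $|\phi_\omega|\le1$ and $\phi(g\omega)=\int g\phi_\omega\,d\omega$ for all $g\in L^1(\omega)$. These functions satisfy

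- **(S1)** $\phi_{\omega'}=\phi_\omega$ $\omega'$-a.e. whenever $\omega'\ll\omega$;
- **(S2)** $\phi_{\omega*\omega'}(s+t)=\phi_\omega(s)\phi_{\omega'}(t)$ for $\omega\otimes\omega'$-a.e. $(s,t)$.

Conversely, every nonzero family with these properties defines a character. In particular, the functions $|\phi_\omega|$ define a character $|\phi|$.

Let $\Delta_+$ be the weak\*-compact set of characters that are nonnegative on positive measures. For $\chi\in\Delta_+$ we have $\chi(\delta_s)=1$, because $\chi(\delta_s)\chi(\delta_{-s})=1$ and both factors lie in $[0,1]$. Hence, for every $s$,
$$\chi_{\delta_s*\omega}(x)=\chi_\omega(x-s)\quad\text{for }\delta_s*\omega\text{-a.e. }x.\tag{2.1}$$

### 2.2. Preliminaries on boundary control systems

Fix $0<\tau_0<\tau$. A *loop kernel* is a positive $H\in\mathcal M$ supported in $[\tau_0,\tau]$. Its *static gain* is $\Lambda:=H(\mathbb R)$. We study the flux equation
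$$y(t)=\int H(ds)\,y(t-s)+u(t)\quad(\text{a.e. }t>0),\qquad y|_{(-\tau,0)}=\varphi.\tag{2.2}$$
The state is $y_t:=y(t+\cdot)\in X_p:=L^p(-\tau,0;Y)$. With $\varphi$ and $u$ extended by zero, the unique solution on $\mathbb R_+$ is the locally finite sum
$$y=\sum_{n\ge0}H^n*g,\qquad g:=u+\mathbf 1_{(0,\tau)}(H*\varphi).\tag{2.3}$$

Equation (2.2) is a boundary control system $\dot z=\tilde Az$, $Gz=Pz+u$ of the form considered in [8], with
$$\tilde A=\partial_\theta,\qquad Gf=f(0),\qquad Pf=\int H(ds)f(-s).$$
The uncoupled semigroup is nilpotent, and the operator $PD_0$ of [8] equals $\Lambda$. The spectral small-gain condition therefore reads $r(\Lambda)<1$.

**Definition 2.1.** System (2.2) is *exponentially ISS in $X_p$* if there are $N,a,\gamma>0$ such that, for all $t\ge0$, $\varphi\in X_p$ and $u\in L^p_{loc}(\mathbb R_+;Y)$,
$$\|y_t\|_{X_p}\le Ne^{-at}\|\varphi\|_{X_p}+\gamma\|u\|_{L^p(0,t;Y)}.\tag{2.4}$$

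The norm of $X_1$ measures mass, and that of $X_\infty$ measures the peak flux. Let $\|H\|_p$ and $\rho_p(H)$ be the norm and the spectral radius of $f\mapsto H*f$ on $L^p(\mathbb R;Y)$. The following routine facts are proved in Appendix A.

**Lemma 2.2.** *Let $H$ be a loop kernel and $p\in[1,\infty]$.*

*(a) We have $\rho_1(H)=r(\Lambda)\le\rho_p(H)$ and $\rho_\infty(H)=\rho(H)$. If $1<p<\infty$, then $\rho_p(H)\le r(\Lambda)^{1/p}\rho(H)^{1-1/p}$.*

*(b) System (2.2) is exponentially ISS in $X_p$ if and only if $\rho_p(H)<1$. The input may then also be measured in any $L^q$ with $q\ge p$.*

*(c) If $\rho_p(H)>1$, there is a nonnegative $L^p$ input vanishing for $t>\tau$ such that, with $\varphi=0$,*
$$\limsup_{t\to\infty}t^{-1}\log\|y\|_{L^p(0,t;Y)}\ge\tau^{-1}\log\rho_p(H).$$

**Remark 2.3.** The abstract theorem of [8] assumes a lower resolvent bound on the positive cone. That bound fails for a nilpotent shift, as data concentrated at the outflow end show. We therefore do not use that theorem, and our examples do not contradict it. The case $p=1$ of Lemma 2.2 gives the same conclusion for (2.2).

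## 3. Problem statement and main results

Fix a finite positive measure $\mu$ on $[\tau_0,\tau]$. *For which $\mu$ does $r(\Lambda)<1$ imply ISS in $X_\infty$ for all loop kernels with $|H|\le\mu$, and how fast can the flux grow otherwise?* The answer involves only scalar measures.

**Definition 3.1.** For a nonzero positive measure $\nu$, let
$$F(\nu):=\{s\in\mathbb R:\ \delta_s*\nu^n\not\perp\nu^{n+1}\text{ for some }n\ge0\}.$$
We call $\nu$ *forgetful* if it is concentrated on $F(\nu)$. The *focusing mass* of $\mu$ is
$$\mathfrak m(\mu):=\sup\{\|\nu\|:\ 0\le\nu\le\mu,\ \nu\ne0,\ \nu\text{ not forgetful}\},\qquad\sup\emptyset:=0.$$

The set $F(\nu)$ depends only on $\pi:=\nu/\|\nu\|$. It is Borel, since $s\mapsto\|\delta_s*\pi^n-\pi^{n+1}\|$ is lower semicontinuous. By the zero-two law (Lemma A.1), $\nu$ is forgetful if and only if
$$\int\|\delta_s*\pi^n-\pi^{n+1}\|\,\nu(ds)\longrightarrow0.\tag{3.1}$$
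This says that the position of the random walk with step law $\pi$ becomes independent of its first step in total variation.

The first main result determines the worst-case growth of the peak flux.

**Theorem 3.2.** *Every loop kernel with $|H|\le\mu$ satisfies*
$$r(\Lambda)\le\rho_\infty(H)\le\max\{r(\Lambda),\mathfrak m(\mu)\}.\tag{3.2}$$
*The upper bound is optimal for every $\mu$: if $0<r_0\le\|\mu\|$, then*
$$\sup\{\rho_\infty(H):\ |H|\le\mu,\ r(\Lambda)\le r_0\}=\max\{r_0,\mathfrak m(\mu)\}.\tag{3.3}$$
*The supremum is over loop kernels on all spaces $Y$. It suffices to use kernels $W\operatorname{diag}(\eta_j)$ on $\ell^1$ with $W$ a permutation matrix.*

The second main result characterizes the validity of the small-gain theorem, including the borderline case $\mathfrak m(\mu)=1$.

**Theorem 3.3.** *The following are equivalent.*

*(i) For every $Y$ and every loop kernel with $|H|\le\mu$, system (2.2) is exponentially ISS in $X_\infty$ if and only if $r(\Lambda)<1$.*

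*(ii) The same holds for all diagonal loop kernels on $\ell^1$ with $|H|\le\mu$.*

*(iii) Every probability measure $\nu\le\mu$ is forgetful.*

**Corollary 3.4.** *We have $\mathfrak m(\mu)\le\|\mu_d\|+\|\mu_{sc}\|$, and $\mathfrak m(\mu)=0$ if $\mu_{sc}=0$. Consequently, if $\mu_{sc}=0$ or $\|\mu_d\|+\|\mu_{sc}\|<1$, then $r(\Lambda)<1$ characterizes exponential ISS in every $X_p$, $1\le p\le\infty$, for loop kernels with $|H|\le\mu$.*

The third result concerns the intermediate norms.

**Theorem 3.5.** *For $1<p<\infty$, every loop kernel with $|H|\le\mu$ satisfies*
$$\rho_p(H)\le r(\Lambda)^{1/p}\max\{r(\Lambda),\mathfrak m(\mu)\}^{1-1/p}.\tag{3.4}$$
*For any $0<r_0<\sigma$, there is a diagonal loop kernel on $\ell^1$ with $\|\Lambda\|=r(\Lambda)=r_0$, $\|H\|=\mathfrak m(|H|)=\sigma$ and*
$$\rho_p(H)=r_0^{1/p}\sigma^{1-1/p}\qquad\text{for all }p\in[1,\infty].$$
*If $r_0<1<\sigma$, this system is exponentially ISS in $X_p$ exactly when $p<1+\log(1/r_0)/\log\sigma$.*

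**Remark 3.6.** Unlike (3.2), the bound (3.4) is not optimal for every individual $\mu$; see Example 5.2. We do not determine the worst case for a general fixed $\mu$ when $1<p<\infty$.

**Remark 3.7.** The growth comes from inputs or histories whose distribution over the edges varies in time. If $r(\Lambda)<1$, $\varphi=0$ and $|u(t)|\le b$ for a fixed $b\in Y_+$, then (2.3) gives $|y(t)|\le(I-\Lambda)^{-1}b$.

## 4. Proof of the main results

### 4.1. Proof of Theorem 3.2

We begin with two lemmas for the upper bound. The first uses the additivity of the norm of $Y$.

**Lemma 4.1.** *For positive $H\in\mathcal M$ and integers $a,m\ge1$,*
$$\rho(H)^{a+m}\le\rho\big(|H^m|*H^a\big).$$

*Proof.* Let $H_1,H_2$ be positive and $y\in Y_+$. On rectangles,
$$\|H_1(B_1)H_2(B_2)y\|\le|H_1|(B_1)\,(H_2)_y(B_2).$$
Both sides extend to measures on $\mathbb R^2$, so the inequality extends to Borel sets. Taking images under addition gives
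$$(H_1*H_2)_y\le|H_1|*(H_2)_y=(|H_1|*H_2)_y.$$
Hence $\|H_1*H_2\|\le\||H_1|*H_2\|$.

Take $H_1=H^{km}$ and $H_2=H^{ka}$. Since $|H^{km}|\le|H^m|^k$ and scalar measures are central, positivity yields
$$\|H^{k(a+m)}\|\le\big\|(|H^m|*H^a)^k\big\|.$$
Now take $k$-th roots and let $k\to\infty$. ∎

**Lemma 4.2.** *Let $\nu\ge0$ be nonzero, and let $\chi\in\Delta_+$ satisfy $\chi_\nu>0$ $\nu$-a.e. Then $\chi_\nu=1$ $\nu$-a.e. on $F(\nu)$.*

*Proof.* Let $\chi_n$ be a Borel version of $\chi_{\nu^n}$. By (S2), $\chi_n>0$ $\nu^n$-a.e. By (S2) and Fubini's theorem, for $\nu$-a.e. $s$ and all $n$,
$$\chi_{n+1}(x)=\chi_1(s)\chi_n(x-s)\quad\text{for }\delta_s*\nu^n\text{-a.e. }x.$$
Fix such an $s\in F(\nu)$, and choose $n$ with $\omega:=(\delta_s*\nu^n)\wedge\nu^{n+1}\ne0$. By (S1) and (2.1),
$$\chi_{n+1}(x)=\chi_\omega(x)=\chi_n(x-s)>0\quad\text{for }\omega\text{-a.e. }x.$$
Comparing the two identities gives $\chi_1(s)=1$. ∎

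The next statement is the core of the paper.

**Proposition 4.3.** *Let $H$ be a loop kernel with $\rho:=\rho(H)>r(\Lambda)$. Then there is a Borel set $E$ such that $|H|(E)\ge\rho$ and $\mathbf 1_E|H|$ is not forgetful.*

*Proof.* **Step 1: reduction to a minimal kernel.** Let $\mathcal E$ be the family of Borel sets $E$ with $\rho(\mathbf 1_EH)=\rho$. By positivity, $E\in\mathcal E$ if and only if $\|(\mathbf 1_EH)^n\|\ge\rho^n$ for all $n$. If $E_k\downarrow E$, then $\mathbf 1_{E_k}H\to\mathbf 1_EH$ in $\mathcal M$. So $\mathcal E$ is closed under decreasing countable intersections.

Starting from $E_1=\mathbb R$, choose $E_{k+1}\subset E_k$ in $\mathcal E$ with
$$|H|(E_{k+1})\le\inf\{|H|(B):B\in\mathcal E,\ B\subset E_k\}+1/k.$$
Then $E:=\bigcap_kE_k$ belongs to $\mathcal E$ and is minimal up to $|H|$-null sets.

Replace $H$ by $\mathbf 1_EH$. This preserves $\rho$ and does not increase $r(\Lambda)$. With $\nu:=|H|$, we now have $\|\nu\|\ge\rho$ and
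$$\rho(\mathbf 1_BH)\ge\rho\ \Longrightarrow\ \nu(\mathbb R\setminus B)=0.\tag{4.1}$$
It remains to show that $\nu$ is not forgetful.

**Step 2: a character that detects the growth.** We claim that some $\chi\in\Delta_+$ satisfies
$$\chi(|H^m|)\ge\rho^m\qquad(m=1,2,4,8,\dots),\tag{4.2}$$
$$\rho^a\chi(\omega)\le\|\omega*H^a\|\qquad(a\ge1,\ \omega\ge0).\tag{4.3}$$

Let $\mathcal C$ be the closed subalgebra of $\mathcal M$ generated by $H$ and $M(\mathbb R)$. It is commutative and unital. Fix $m$. By Lemma 4.1, for each $a$ there is a character $\psi_a$ of $\mathcal C$ with
$$\big|\psi_a(|H^m|)\big|\,|\psi_a(H)|^a\ge\rho^{a+m}.$$
Since $|\psi_a(H)|\le\rho$, we obtain
$$\big|\psi_a(|H^m|)\big|\ge\rho^m,\qquad|\psi_a(H)|\ge\rho\,\big(\rho^m/\|H^m\|\big)^{1/a}.$$
A weak\* cluster point $\psi$ of $(\psi_a)$ thus satisfies $|\psi(H)|=\rho$ and $|\psi(|H^m|)|\ge\rho^m$.

Let $\phi$ be the restriction of $\psi$ to $M(\mathbb R)$, and put $\chi:=|\phi|$. Then $\chi(|H^m|)\ge\rho^m$. Given $\omega\ge0$, choose a unimodular Borel function $g$ with $\chi(\omega)=\phi(g\omega)$. Positivity of $H$ gives
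$$\rho^a\chi(\omega)=|\psi((g\omega)*H^a)|\le\|(g\omega)*H^a\|\le\|\omega*H^a\|.$$

Hence the set $Z_m$ of all $\chi\in\Delta_+$ satisfying (4.3) and $\chi(|H^m|)\ge\rho^m$ is nonempty and compact. As $|H^{2m}|\le|H^m|^2$, we have $Z_{2m}\subset Z_m$. Any $\chi\in\bigcap_kZ_{2^k}$ proves the claim.

**Step 3: $\chi_\nu>0$ almost everywhere.** Let $B:=\{\chi_\nu>0\}$. Expanding $H^m=(\mathbf 1_BH+\mathbf 1_{\mathbb R\setminus B}H)^m$ gives
$$|H^m|\le|(\mathbf 1_BH)^m|+\big(\nu^m-(\mathbf 1_B\nu)^m\big).$$
The character $\chi$ annihilates the last term, because $\chi(\nu)=\chi(\mathbf 1_B\nu)$. By (4.2), $\|(\mathbf 1_BH)^m\|\ge\rho^m$ for all $m=2^k$. Hence $\rho(\mathbf 1_BH)\ge\rho$, and (4.1) shows that $B$ has full measure.

**Step 4: conclusion.** Suppose that $\nu$ is forgetful, and put $\pi:=\nu/\|\nu\|$. Step 3 and Lemma 4.2 give $\chi(\pi)=1$. For every Borel set $A$,
$$(\pi^n*H-\pi^{n+1}\Lambda)(A)=\int(\delta_s*\pi^n-\pi^{n+1})(A)\,H(ds).$$
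Summing over partitions and using (3.1), we get $\|\pi^n*H-\pi^{n+1}\Lambda\|\to0$. Both sequences are bounded in $\mathcal M$. For fixed $a$, (4.3) with $\omega=\pi^{na}$ therefore yields
$$\rho^a\le\|(\pi^n*H)^a\|=\|(\pi^{n+1}\Lambda)^a\|+o(1)=\|\Lambda^a\|+o(1)\qquad(n\to\infty).$$
Thus $\rho\le r(\Lambda)$, a contradiction. ∎

For the lower bound, we show that a sum of delays confines all its summands outside $F(\nu)$ to a set of small measure.

Let $\nu$ be not forgetful. Put $F:=F(\nu)$ and $\nu_1:=\mathbf 1_{\mathbb R\setminus F}\nu\ne0$. Fix $\vartheta>0$. Let $(E_j)_{j\ge1}$ enumerate the finite unions of half-open rational intervals, including the empty set, that satisfy $\nu_1(E_j)\le\vartheta$.

**Lemma 4.4.** *For every $n\ge1$ and $\varepsilon>0$, there are disjoint Borel sets $T_j\subset\mathbb R$ such that*
$$Z:=\bigcup_j\{x\in(F\cup E_j)^n:\ x_1+\dots+x_n\in T_j\}$$
*satisfies $\nu^{\otimes n}(\mathbb R^n\setminus Z)<\varepsilon$.*

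*Proof.* Let $\zeta$ be the image of $\nu_1\otimes\nu^{n-1}$ under $(s,t)\mapsto(s,s+t)$, and let $\zeta':=\nu_1\otimes\nu^n$.

Suppose that $0\le g\zeta'\le\zeta$. Testing on products of Borel sets with rational intervals gives $g(s,\cdot)\nu^n\le\delta_s*\nu^{n-1}$ for $\nu_1$-a.e. $s$. For $s\notin F$ we have $\delta_s*\nu^{n-1}\perp\nu^n$, so $g=0$ $\zeta'$-a.e. Hence $\zeta\perp\zeta'$.

Put $\varepsilon':=\varepsilon/(n+1)$. Approximating a set that separates $\zeta$ from $\zeta'$, we find a finite union $Q$ of half-open rational rectangles with
$$\zeta(\mathbb R^2\setminus Q)<\varepsilon',\qquad\zeta'(Q)<\varepsilon'\vartheta.$$
Let $Q^t:=\{s:(s,t)\in Q\}$ and $T_j:=\{t:Q^t=E_j\}$.

A point $x\in\mathbb R^n$ with coordinate sum $t$ lies in $Z$ unless one of two things happens:

- $\nu_1(Q^t)>\vartheta$. By Markov's inequality, this occurs on a set of $\nu^{\otimes n}$-measure less than $\varepsilon'$.
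- For some $i$, $x_i\notin F$ and $(x_i,t)\notin Q$. This occurs on a set of measure at most $n\,\zeta(\mathbb R^2\setminus Q)<n\varepsilon'$.

Adding the two bounds proves the lemma. ∎

*Proof of Theorem 3.2.* The inequalities (3.2) follow from Lemma 2.2(a) and Proposition 4.3. In (3.3), the value $r_0$ is attained by $H=(r_0/\|\mu\|)\mu I$. It remains to approach $\|\nu\|$ for each non-forgetful $\nu\le\mu$.

Fix $L\ge1$ and index the edges by $(j,k)\in\mathbb N\times\mathbb Z/L\mathbb Z$. Let $W$ send $(j,k)$ to $(j,k+1)$, and put
$$\eta_{j,0}:=\mathbf 1_{E_j}\nu_1,\qquad\eta_{j,k}:=\nu\quad(k\ne0),\qquad H:=W\operatorname{diag}(\eta_{j,k}).$$
Then $|H|\le\nu$, and $H^L$ is diagonal with entries $\eta_{j,0}*\nu^{L-1}$. Hence $r(\Lambda)^L\le\vartheta\|\nu\|^{L-1}$.

Apply Lemma 4.4 with $nL$ summands. It gives
$$\|H^{nL}\|\ge\sum_j\big(\eta_{j,0}^n*\nu^{n(L-1)}\big)(T_j)\ge\nu^{\otimes nL}\{x\in Z:x_1,\dots,x_n\notin F\}\ge\big(\|\nu_1\|\|\nu\|^{L-1}\big)^n-\varepsilon.$$
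The kernel does not depend on $n$ or $\varepsilon$. Therefore $\rho(H)^L\ge\|\nu_1\|\|\nu\|^{L-1}$, whatever the value of $\vartheta$. Choose $L$ so that this lower bound for $\rho(H)$ is close to $\|\nu\|$, and then $\vartheta$ so that $r(\Lambda)\le r_0$. ∎

### 4.2. Proof of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Assume (iii). By Lemma 2.2, ISS implies $r(\Lambda)<1$. If $r(\Lambda)<1\le\rho(H)$, Proposition 4.3 gives a non-forgetful $\nu\le\mu$ with $\|\nu\|\ge1$. Then $\nu/\|\nu\|\le\mu$ contradicts (iii). This proves (i), which trivially implies (ii).

Now let $\nu\le\mu$ be any non-forgetful measure, and take
$$H:=\operatorname{diag}(\mathbf 1_{F\cup E_j}\nu)_{j\ge1}.\tag{4.4}$$
We have $|H|\le\nu$, and Lemma 4.4 gives $\|H^n\|\ge\nu^{\otimes n}(Z)>\|\nu\|^n-\varepsilon$. Hence
$$\rho(H)=\|\nu\|,\qquad\|\Lambda\|\le\nu(F)+\vartheta.\tag{4.5}$$
If $\|\nu\|=1$ and $\vartheta<1-\nu(F)$, then $r(\Lambda)<1=\rho_\infty(H)$, and (ii) fails. Thus (ii) implies (iii). ∎

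*Proof of Corollary 3.4.* Every atom of $\nu$ belongs to $F(\nu)$, so purely atomic measures are forgetful. Translation is continuous in $L^1(\mathbb R)$, so by Lemma A.2 every measure with a nonzero absolutely continuous part is forgetful. A non-forgetful $\nu\le\mu$ therefore satisfies $\nu\le\mu_d+\mu_{sc}$ and $\nu_{sc}\ne0$. The ISS statement follows from (3.2) and Lemma 2.2. ∎

### 4.3. Proof of Theorem 3.5

The bound (3.4) follows from (3.2) and Lemma 2.2(a). To attain it, we use iterated sumsets of an independent set, a standard extremal configuration in additive combinatorics. Put $\kappa:=r_0/\sigma\in(0,1)$.

**The kernel.** We construct nested families of intervals, starting with $[\tau_0,\tau]$ at stage $0$. At stage $k\ge1$, let $m:=2^k$ and $d:=\lfloor\kappa m\rfloor$.

Choose rationally independent points $a_1,\dots,a_m$, two in the interior of each interval of stage $k-1$. Let $h_k>0$ be smaller than all gaps between the distinct numbers $x\cdot a$, where $x\in\mathbb N_0^m$ and $|x|:=\sum_ix_i\le m^2$. Choose $0<\varepsilon_k\le h_k/k$ so that the intervals $J_{k,i}:=[a_i,a_i+\varepsilon_k]$ are disjoint and lie in their parents.

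Let $\mu$ be the measure on the resulting Cantor set that gives mass $\sigma2^{-k}$ to each $J_{k,i}$. For every $k$ and every $I\subset\{1,\dots,m\}$ of cardinality $d$, let $\eta_{k,I}$ be the restriction of $\mu$ to $\bigcup_{i\in I}J_{k,i}$. Put $H:=\operatorname{diag}(\eta_{k,I})$. Then
$$\|H\|\le\sigma,\qquad\|\Lambda\|=r(\Lambda)=\sup_k\sigma d/m=r_0.$$
Lemma 2.2(a) gives $\rho_p(H)\le r_0^{1/p}\sigma^{1-1/p}$.

**A counting estimate.** Fix $n$ and let $k\to\infty$. Put $\ell:=\lfloor d/(1-\kappa)\rfloor$, so that $\ell\le m^2$ for large $k$. Let $\mathcal X(d,\ell)$ be the set of $x\in\mathbb N_0^m$ with $|x|=\ell$ and exactly $d$ nonzero coordinates. Its cardinality is $N(d,\ell)=\binom md\binom{\ell-1}{d-1}$. For $0\le i\le n$,
$$\frac{N(d-i,\ell-n)}{N(d,\ell)}\longrightarrow\Big(\frac{\kappa}{1-\kappa}\Big)^i(1-\kappa)^i\kappa^{n-i}=\kappa^n.\tag{4.6}$$

**The test function.** With $e_{k,I}$ the unit vectors of $\ell^1$, set
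$$f(t):=\sum_{x\in\mathcal X(d,\ell)}\mathbf 1_{[0,h_k]}(t+x\cdot a)\,e_{k,\operatorname{supp}x}.$$
The time intervals are disjoint. Hence $\|f\|_{L^p}=V^{1/p}$, where $V:=h_kN(d,\ell)$.

The image under $H^n$ of the term indexed by $x$ is a sum over $(i_1,\dots,i_n)\in(\operatorname{supp}x)^n$. Each summand is nonnegative and has mass $h_k(\sigma/m)^n$. For $k\ge n$ it is supported in $-x'\cdot a+[0,2h_k]$, where $x'$ is obtained from $x$ by subtracting the unit vectors with indices $i_1,\dots,i_n$.

If these indices are distinct, then $x'\in\mathcal X(d-i,\ell-n)$ for some $0\le i\le n$. Let $A$ be the union of the corresponding intervals. Counting tuples of distinct indices and using (4.6), we get
$$\int_A\|H^n*f\|\,dt\ge(1+o(1))\,r_0^nV,\qquad|A|\le(2+o(1))(n+1)\kappa^nV.$$
Hölder's inequality gives, in the limit $k\to\infty$,
$$\|H^n\|_p\ge r_0^n\big(2(n+1)\kappa^n\big)^{-(1-1/p)}.$$
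Thus $\rho_p(H)\ge r_0^{1/p}\sigma^{1-1/p}$. The case $p=\infty$ and (3.2) show that $\|H\|=\mathfrak m(|H|)=\sigma$. The last assertion follows from Lemma 2.2(b). ∎

**Remark 4.5.** The effect leaves a trace in finite networks. Keep only stage $k$ and shrink each $J_{k,i}$ to the point $a_i$. This gives a finite network with point delays, $\|\Lambda\|\le r_0$ and $\|H\|\le\sigma$. If $r_0<1<\sigma$, each of these networks is ISS in $X_\infty$. The same computation shows that their gains $\gamma\ge\sup_n\|H^n\|$ tend to infinity with $k$.

## 5. Application: kinetic transport networks

We consider the network of circles from [8], with scalar delay measures and a separate disturbance on each circle. For $j\in\mathbb N$, $x\in(0,l_j)$ and $v\in[v_{\min},v_{\max}]$, the densities satisfy
$$\partial_tz_j+v\partial_xz_j+q_j(x,v)z_j=0,\qquad z_j(0,\cdot,\cdot)=f_j.\tag{5.1}$$
The flux arriving at the junction is $y_j(t,v):=vz_j(t,l_j,v)$, with prescribed history $\varphi_j$ on $[-\bar r,0]$. The transmission condition is
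$$vz_i(t,0,v)=\sum_jw_{ij}\int\eta_j(d\theta)\int\beta_j(v,v')\,y_j(t-\theta,v')\,dv'+u_i(t,v).\tag{5.2}$$
Solutions are understood along characteristics. We assume:

- **(K1)** $0<v_{\min}<v_{\max}<\infty$ and $0<\underline l\le l_j\le\bar l<\infty$.
- **(K2)** $|q_j|\le\bar q$ and $0\le\beta_j\le\bar\beta$ for finite constants $\bar q,\bar\beta$.
- **(K3)** The $\eta_j$ are positive scalar measures on $[0,\bar r]$ of mass at most $\bar\eta$. The matrix $W=(w_{ij})$ is nonnegative and bounded on $\ell^1$.

Put $\alpha_i(v):=\exp\big(-v^{-1}\int_0^{l_i}q_i(x,v)\,dx\big)$, which is at most $\bar\alpha:=e^{\bar q\bar l/v_{\min}}$. On $Y:=\ell^1(L^1(v_{\min},v_{\max}))$, the static gain is
$$(\Lambda h)_i(v)=\alpha_i(v)\sum_jw_{ij}\|\eta_j\|\int\beta_j(v,v')h_j(v')\,dv'.$$
We measure the data by
$$\|(f,\varphi)\|_*:=\sum_j(\|f_j\|_\infty+\|\varphi_j\|_\infty),\qquad\|u\|_*:=\operatorname*{ess\,sup}_{t>0}\sum_j\|u_j(t,\cdot)\|_\infty.$$

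**Theorem 5.1.** *Assume (K1)–(K3) and $r(\Lambda)<1$. Then there are $N,a,\gamma>0$ such that, for all data and a.e. $t>0$,*
$$\sum_j\int v\,|z_j(t,l_j,v)|\,dv\le Ne^{-at}\|(f,\varphi)\|_*+\gamma\|u\|_*.$$

*Proof.* Put $\tau_0:=\underline l/v_{\max}$ and $\tau:=\bar l/v_{\min}+\bar r$. Integration along characteristics shows that $\mathbf 1_{\mathbb R_+}y$ solves (2.2) with zero history, kernel
$$(H(B)h)_i(v)=\alpha_i(v)\sum_jw_{ij}\,\eta_j(B-l_i/v)\int\beta_j(v,v')h_j(v')\,dv',$$
and input $g^0+g^1$. Here $g^1_i(t,v)=\alpha_i(v)u_i(t-l_i/v,v)$, with $u$ extended by zero. The term $g^0$ collects the first arrivals of $f$ and $\varphi$. It vanishes for $t>\tau$ and satisfies $\|g^0(t)\|\le C\|(f,\varphi)\|_*$.

The substitution $s=l_i/v$ has $|dv/ds|\le C_0:=v_{\max}^2/\underline l$. Hence
$$\int\eta_j(B-l_i/v)\,dv\le C_0\bar\eta\,|B|,\qquad\|g^1(t)\|\le\bar\alpha C_0\tau\|u\|_*.$$
The first estimate gives $\|H(B)\|\le\bar\alpha\bar\beta\bar\eta C_0\|W\|\,|B|$. So $H$ is a loop kernel with absolutely continuous variation, and (2.2) is exponentially ISS in $X_\infty$ by Corollary 3.4. Apply (2.4) separately to $g^1$ and to $g^0$, restarting at time $\tau$ in the second case. ∎

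In this proof, scattering spreads the transit times and so removes any singular part of the delays. With a single velocity there is no such mechanism. Consider circles of unit length with
$$\partial_tz_j+\partial_xz_j=0,\qquad z_i(t,0)=\sum_jw_{ij}\int_{[0,1]}\eta_j(d\theta)\,z_j(t-\theta,1)+u_i(t).\tag{5.3}$$
The flux $y=z(\cdot,0)$ solves (2.2) on $\ell^1$, with $H=W\operatorname{diag}(\delta_1*\eta_j)$ and $[\tau_0,\tau]=[1,2]$. We end with three examples in this setting.

**Example 5.2 (decaying mass and growing flux).** Let $c$ be the Cantor measure on $[1,2]$, that is, the law of $1+\sum_{l\ge1}2\xi_l3^{-l}$ for independent fair bits $\xi_l$.

Under $c$, the function $e^{2\pi i3^ks}$ is independent of $\xi_1,\dots,\xi_k$. Its mean $b$ does not depend on $k$, and $|b|=\prod_{l\ge1}|\cos(2\pi3^{-l})|\in(0,1)$. Let $\phi$ be a cluster point of the characters $\omega\mapsto\int e^{2\pi i3^ks}\,d\omega$. Then $\phi_c=b$, and Lemma 4.2 with $\chi=|\phi|$ gives $c(F(c))=0$.

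Fix any $\vartheta\in(0,1)$. Let $\delta_1*\eta_j$ be the entries of (4.4) for $\nu=4c$, and put $w_{ij}:=\frac12\delta_{ij}+2^{-i-1}$. The routing is strictly positive and conserves mass. By (4.5) and $W\ge\frac12I$,
$$\|\Lambda\|\le\vartheta,\qquad\rho_\infty(H)\ge2.$$
By Lemma 2.2, there is an input with $\sum_j|u_j(t)|\le1$, switched off at $t=2$, with the following effect on the empty network. The total mass decays exponentially, while the peak flux grows exponentially along a sequence of times.

No finite $p$ detects this growth. By Oberlin's theorem [16] and interpolation, for each $p\in(1,\infty)$ convolution with $c$ maps $L^q$ into $L^p$ for some $q\in(1,p)$. This passes from the circle to $\mathbb R$ by splitting into unit intervals. Since $|H|\le4c$, estimate (A.1) below gives $\|H^{n+1}\|_p\le C(n+2)\|H^n\|_q$. Interpolating between $1$ and $p$, we get
$$\rho_p(H)\le\rho_q(H)\le r(\Lambda)^\theta\rho_p(H)^{1-\theta}$$
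for some $\theta\in(0,1)$. Hence $\rho_p(H)=r(\Lambda)$.

**Example 5.3 (a small singular part activates the point delays).** Let $\lambda\ge0$ be purely atomic on $[1,2]$, so that $\mathfrak m(\lambda)=0$. Put $\mu:=\lambda+\varepsilon c$. With $\phi$ as above, $|\phi_\mu|$ equals $1$ on the atoms and $|b|$ $c$-almost everywhere. By Lemma 4.2, $\mu$ is not forgetful. Therefore
$$\mathfrak m(\lambda+\varepsilon c)=\|\lambda\|+\varepsilon\qquad\text{for every }\varepsilon>0.$$

**Example 5.4 (singular delays that are harmless).** The focusing mass cannot be read off the Lebesgue decompositions of the powers of $\mu$. For $0<\alpha<1$, let $\mu_\alpha$ be the law of $1+\sum_{k\ge1}4^{-k^2}U_k$, where the $U_k$ are independent and uniform on $\{0,\dots,\lfloor2^{\alpha k}\rfloor-1\}$. Let $C_\alpha$ be its support, and put $\mu:=\int_0^1\mu_\alpha\,d\alpha$.

For every $K$, the measure $\mu^n$ is carried by at most $n^K2^{K(K+1)/2}$ intervals of length $n4^{-K^2}$. Thus $\mu$ is a continuous measure all of whose powers are singular. We show that nevertheless $\mathfrak m(\mu)=0$.

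The digits $U_k$ are continuous functions of the point they represent. Let $\beta<\alpha$, and let $s,s'\in C_\beta$ share their first $K$ digits. Comparing the shifted uniform laws digit by digit gives
$$\|(\delta_s-\delta_{s'})*(g\mu_\alpha)\|\le4\|g\|_\infty\sum_{k>K}2^{(\beta-\alpha)k}$$
for every function $g$ of the first $K$ digits.

We have $\mathbf 1_{\mathbb R\setminus C_\beta}\mu=\int_\beta^1\mu_\alpha\,d\alpha$, and functions of finitely many digits are dense in $L^1(\mu)$. By dominated convergence, $s\mapsto\delta_s*\omega$ is therefore norm continuous on $C_\beta$ whenever $0\le\omega\le\mathbf 1_{\mathbb R\setminus C_\beta}\mu$.

Now let $0\le\nu\le\mu$ be nonzero. If $\nu(C_\beta)<\|\nu\|$, Lemma A.2 with $\omega=\mathbf 1_{\mathbb R\setminus C_\beta}\nu$ gives $\nu(C_\beta\setminus F(\nu))=0$. These sets $C_\beta$ exhaust $\nu$, because $\beta\mapsto\nu(C_\beta)$ increases continuously from $0$ to $\|\nu\|$. Hence $\nu$ is forgetful. The small-gain theorem thus holds in $X_\infty$ under every multiple of $\mu$.

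## Appendix A. Technical lemmas

*Proof of Lemma 2.2.* (a) For $f\ge0$, additivity of the norm gives $\|H*f\|_{L^1}=\|\Lambda\int f\|$. Since $|H*f|\le H*|f|$, we get $\|H\|_1=\|\Lambda\|$. Testing on $\mathbf 1_{[0,T]}y$ and letting $T\to\infty$ gives $\|H\|_p\ge\|\Lambda\|$.

Clearly $\|H\|_\infty\le\|H\|$. Conversely, by regularity there are finitely many disjoint compact sets $C_i$ and unit vectors $y_i\in Y_+$ with $\sum_i\|H(C_i)y_i\|>\|H\|-\varepsilon$. Choose continuous functions $\mathbf 1_{C_i}\le g_i\le1$ with disjoint compact supports, and let $f(t):=\sum_ig_i(-t)y_i$. Then $\|f\|_\infty\le1$, the function $H*f$ is continuous, and $\|(H*f)(0)\|>\|H\|-\varepsilon$. So $\|H\|_\infty=\|H\|$.

The Riesz–Thorin theorem for Bochner spaces [6, Thm. 2.2.1] gives $\|H\|_p\le\|\Lambda\|^{1/p}\|H\|^{1-1/p}$. Applying these estimates to $H^n$ proves (a).

(b) If $\rho_p(H)<1$, choose $a>0$ with $C:=\sum_ne^{an\tau}\|H^n\|_p<\infty$. As $H^n$ is positive and supported in $[0,n\tau]$, (2.3) gives
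$$\|e^{a\cdot}y\|_{L^p(0,t;Y)}\le C\|e^{a\cdot}g\|_{L^p(0,t;Y)}.$$
This implies (2.4). Hölder's inequality gives the version with $L^q$ inputs.

Conversely, assume (2.4). If $\varphi=0$ and $u$ is supported in $[0,\tau]$, time invariance gives $\|y_{(k+1)\tau}\|_{X_p}\le N\gamma e^{-ak\tau}\|u\|_{L^p}$. Split a general input into pieces of length $\tau$ and use Young's inequality for sequences. This shows that $Ru:=\sum_nH^n*u$ is bounded on $L^p(\mathbb R_+;Y)$.

For $u\ge0$ we have $0\le(n+1)H^n*u\le R^2u$. By translation invariance and compact support, convolution with $H^n$ has the same norm on $\mathbb R_+$ as on $\mathbb R$. Hence $\|H^n\|_p\le\|R\|^2/(n+1)<1$ for large $n$.

(c) Let $c_n$ be the norm of $u\mapsto H^n*u$ from $L^p(0,\tau;Y)$ to $L^p(\mathbb R;Y)$. When a function is split into pieces of length $\tau$, at most $n+1$ of their images overlap at almost every time. Therefore
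$$\rho_p(H)^n\le\|H^n\|_p\le(n+1)c_n.\tag{A.1}$$
By the uniform boundedness principle, $(n+1)^2\rho_p(H)^{-n}\|H^n*u\|_{L^p}$ is unbounded for some $u\in L^p(0,\tau;Y)$. We may replace $u$ by $|u|$. Then $y\ge H^n*u\ge0$, and $H^n*u$ is supported in $[0,(n+1)\tau]$. This proves (c). ∎

The next lemma is a case of Foguel's zero-two law [9]. We include the usual short proof.

**Lemma A.1.** *If $\pi$ is a probability measure and $s\in F(\pi)$, then $\|\delta_s*\pi^n-\pi^{n+1}\|\to0$.*

*Proof.* Put $\xi:=\delta_{-s}*\pi$ and $\beta:=(\delta_0+\xi)/2$. We must show that the nonincreasing sequence $\|(\delta_0-\xi)*\xi^n\|$ tends to zero.

For some $m$, the measure $\omega:=\xi^m\wedge\xi^{m+1}$ has mass $w>0$. Since $\xi^{m+1}$ dominates both $\omega$ and $\xi*\omega$, we can write $\xi^{m+1}=\omega*\beta+\omega'$ with $\omega'\ge0$ of mass $1-w$. Thus
$$\|(\delta_0-\xi)*\xi^{k(m+1)}\|\le\sum_{j=0}^k\binom kjw^j(1-w)^{k-j}\|(\delta_0-\xi)*\beta^j\|.$$
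The binomial expansion gives $\|(\delta_0-\xi)*\beta^j\|\le2^{1-j}\binom j{\lfloor j/2\rfloor}\to0$. So the right-hand side tends to zero as $k\to\infty$. ∎

**Lemma A.2.** *Let $0\le\omega\le\nu$ with $\omega\ne0$. If $s\mapsto\delta_s*\omega$ is norm continuous on a Borel set $E$, then $\nu(E\setminus F(\nu))=0$.*

*Proof.* Almost every $s\in E$ lies in the support of $\mathbf 1_E\nu$. Such a point has a relative neighbourhood $J\subset E$ with $\nu(J)>0$ on which $\|(\delta_{s'}-\delta_s)*\omega\|\le\|\omega\|$. The positive measures $\delta_s*\omega$ and $\nu(J)^{-1}(\mathbf 1_J\nu)*\omega$ both have mass $\|\omega\|$, and their distance is at most $\|\omega\|$. They are therefore not mutually singular. Hence $\delta_s*\nu\not\perp\nu^2$. ∎
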